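# Higher-Order Misspecification and the Price of Stable Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murooka and Yamamoto (2023) show that an arbitrarily small, unnoticed difference between two players' models can destroy Bayesian learning. This paper asks how far their conclusion extends beyond Bayes' rule. We use their two-player Gaussian model, with a misperceived intercept which does not affect the stage-game equilibrium. Both players' actions reinforce disagreement, with total strength $\Gamma>1$. The players follow a common learning rule, which is otherwise arbitrary, and its efficiency is its local large-deviation rate relative to Bayes' rule. We prove that the supremum of efficiency over rules which are robust to small, possibly time-varying biases is exactly $\Gamma/(1+\Gamma)$. In their environmental problem this is $4/5$. Above the threshold, an arbitrarily small bias arriving late causes an error of fixed size with probability close to one. Against constant biases alone, a nonlinear rule achieves robustness with full efficiency. In a linear game, however, the same threshold applies to weighted averages even when the biases are constant.

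**JEL Codes:** C73, D83, D90

**Keywords:** model misspecification, learning rules, unawareness, stability, Bahadur efficiency

## 1 Introduction

A player who learns from an aggregate outcome must first subtract the contribution of the other players. If she cannot see their actions, she may assume that they reason as she does. Murooka and Yamamoto (2023), henceforth MY, show that this can be disastrous. In their environmental problem, two Bayesian polluters have slightly different views of the environment, and neither is aware of the difference. Each attributes the other's unexpected behavior to the unknown state. Their beliefs separate and end at opposite boundaries of the state space, however small the difference in views is.

This paper asks whether some other way of learning avoids the problem, and at what cost. We allow any measurable learning rule, used by both players. It may discard data, randomize, test its model, or switch procedures when a test fails. We evaluate it by the exponential rate at which the probability of a small error vanishes under correct specification. A rule of efficiency $\rho$ has the rate of a Bayesian with a fraction $\rho$ of the data.

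The answer depends on a single number $\Gamma$, the factor by which a gap in the players' estimates becomes a gap in their readings of the next signal. MY's instability corresponds to $\Gamma>1$. Throughout, we assume that $\Gamma>1$, that each player's contribution to $\Gamma$ is nonnegative, and that the misperceived parameter is an intercept which does not affect the stage-game equilibrium. MY's environmental and team production examples have these properties.

Section 2 describes the model and solves a linear benchmark with constant biases. Section 3 contains the main result, which allows the biases to vary over time. *Every* rule with efficiency above $\Gamma/(1+\Gamma)$ is fragile. An arbitrarily small bias which arrives late produces an error of fixed size with probability close to one, and learning can fail even when the bias vanishes over time. Conversely, we construct a single rule which is robust at every interior state and comes arbitrarily close to the threshold at each of them.

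The discontinuity found by MY is therefore a consequence of learning quickly. In their environmental problem the threshold equals the true state, $\theta^*=0.8$, so protection against it costs 25 percent more data. In general the required factor is $1+1/\Gamma$. It is always less than two, and it is *largest* when the instability is weakest.

The proof does not use stochastic approximation, since an arbitrary rule has no associated differential equation. Instead, a change of measure shows that an efficient rule can depart from the average of its readings only in proportion to how much their means have varied in the past. A quadratic identity then tells us exactly when this freedom is enough to undo a growing disagreement.

## 2 Learning Rules under Double Misspecification

### 2.1 Setup

There are two players $i=1,2$ and periods $t=1,2,\dots$. The true state $\theta^*$ is an interior point of $\Theta=[\underline\theta,\overline\theta]$. Each period, the players choose unobservable real actions $x^t=(x_1^t,x_2^t)$ and observe

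$$y^t=a+q(x^t,\theta^*)+\varepsilon^t,\qquad q(x,\theta)=R(x)\theta+S(x).\tag{1}$$

The noise terms are independent and standard normal. Payoffs matter only through the Nash equilibrium $x(\theta)$ of the stage game at state $\theta$.

**Assumption 1.**

(i) The equilibrium $x(\theta)$ is unique, continuously differentiable, and independent of $a$.

(ii) $R$ and $S$ are continuously differentiable near all profiles $(x_1(\theta),x_2(\theta'))$, and $I(\theta)=R(x(\theta))^2>0$ on $\Theta$.

(iii) For all $\theta\in\Theta$,

$$c_j(\theta)=-\frac{q_{x_j}(x(\theta),\theta)\,x_j'(\theta)}{R(x(\theta))}\ge0\quad(j=1,2),\qquad \Gamma(\theta)=c_1(\theta)+c_2(\theta)>1.$$

We write $c_j$, $\Gamma$, and $I$ for the values at $\theta^*$, and let $\lambda=\Gamma-1$.

In MY's environmental problem, $q=-\theta(x_1+x_2)$, $x_j(\theta)=1-\theta$, and $\Theta=[0.7,0.9]$. Hence $\Gamma(\theta)=\theta/(1-\theta)$. In their team production problem, $\Gamma(\theta)=1/(3-3\theta^{1/3})$, and Assumption 1 holds when $\Theta\subset(8/27,1)$.

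Player $i$ believes it is common knowledge that the intercept in period $t$ is $A_i^t$. We call the deterministic sequence $(A_1^t,A_2^t)_{t\ge1}$ a *bias path*, and $\sup_{i,t}|A_i^t-a|$ its *size*. MY consider constant paths. A non-constant path arises, for example, when the players misjudge the effect of some event in slightly different ways.

### 2.2 Learning Rules and Efficiency

A *learning rule* is a sequence of measurable maps

$$m^{t+1}=\psi_t(\omega;\,y^1,\dots,y^t;\,A^1,\dots,A^t)\in\Theta,\qquad t\ge0,$$

where $\omega$ is a common randomization device, independent of the noise. Player $i$ computes her estimate $m_i^t$ using her own intercepts, and plays $x_i(m_i^t)$. She believes that the opponent has the same estimate. So her *reading* of the state in period $t$ is

$$z_i^t=\frac{y^t-A_i^t-S(x(m_i^t))}{R(x(m_i^t))}.\tag{2}$$

Let $P_{\theta,A}$ be the distribution of play when the state is $\theta$ and the intercept sequence $A$ is true and commonly known. Under this distribution, $y^t=A^t+q(x(m^t),\theta)+\varepsilon^t$. The following is a local version of the criterion of Bahadur (1960).

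**Definition 1.** The *efficiency* of a rule at $\theta^*$ is the supremum of all $\rho\ge0$ with the following property. There is $r>0$ such that $[\theta^*-r,\theta^*+r]\subset\Theta$ and, whenever $|\theta-\theta^*|\le r$ and $0<\xi\le r$,

$$\limsup_{t\to\infty}\frac1t\log\sup_A P_{\theta,A}\big(|m^{t+1}-\theta|\ge\xi\big)\le-\frac{\rho I\xi^2}{2}.\tag{3}$$

Here $A$ ranges over sequences with $\sup_t|A^t-a|\le r$.

When payoffs are linear in $y$, MY's Bayesian players follow the rule in which $m^t$ is the posterior mean. With their uniform prior this rule has efficiency one, and no rule has more (Appendix B.5).

### 2.3 Benchmark: A Linear Game

For a real sequence $f$, let

$$\langle f\rangle_t=\frac1t\sum_{s\le t}f^s,\qquad \|f\|_t=\langle f^2\rangle_t^{1/2},\qquad \sigma_t(f)=\|f-\langle f\rangle_t\|_t.$$

In this subsection only, let $\Theta=\mathbf R$, $q=\theta-c_1x_1-c_2x_2$, and $x_j(\theta)=\theta$, with $\Gamma=c_1+c_2>1$. Consider rules with a fixed $m^1$ and $m^{t+1}=\varphi_t(z^1,\dots,z^t)$, where for all $t\ge1$ and all constants $v$,

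$$\varphi_t(z+v)=\varphi_t(z)+v,\qquad |\varphi_t(z)-\varphi_t(z')|^2\le V\|z-z'\|_t^2.\tag{4}$$

A weighted average, with weights of any sign, satisfies (4) exactly when its variance under correct specification is at most $V$ times that of the sample mean. A trimmed mean satisfies (4) if it keeps at least a fraction $1/V$ of the sample.

**Proposition 1.** *Consider the linear game with constant intercepts $A_1\ne A_2$.*

*(i) If $V\le1+1/\Gamma$, then for every rule satisfying (4) and every realization of the noise, $|\langle m_2-m_1\rangle_t|$ grows at least as fast as a positive multiple of $t^{\lambda/2}$.*

*(ii) If $V>1+1/\Gamma$, there is a weighted average satisfying (4), not depending on $(A_1,A_2)$, under which the estimates converge almost surely to limits within $O(\max_i|A_i-a|)$ of $\theta^*$.*

## 3 Efficiency and Robustness

We now return to the model of Section 2.1 and allow all learning rules.

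**Definition 2.** A rule is *robust* at $\theta^*$ if there is $K$ such that the probability of

$$\limsup_{t\to\infty}\max_i|m_i^t-\theta^*|\le K\limsup_{t\to\infty}\max_i|A_i^t-a|$$

tends to one as the size of the bias path tends to zero, uniformly over bias paths.

### 3.1 Fragility of Efficient Rules

**Proposition 2.** *Suppose that Assumption 1 holds and that a rule has efficiency greater than $\Gamma/(1+\Gamma)$ at $\theta^*$. Then there is $\eta>0$ such that the following hold for every $\overline\delta>0$.*

*(i) There are $A_1,A_2$ within $\overline\delta$ of $a$ and an integer $L$ with the following property. Let $A_i^t=A_i$ for $T<t\le LT$, and $A_i^t=a$ otherwise. Then the probability that $\max_i|m_i^t-\theta^*|>\eta$ for some $t\in(T,LT]$ tends to one as $T\to\infty$.*

*(ii) There is a bias path of size at most $\overline\delta$, with $A_i^t\to a$, under which the probability that both estimates converge to $\theta^*$ is at most $1/2$. In particular, the rule is not robust.*

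*(iii) If the efficiency is greater than $\Gamma^2/(1+\Gamma^2)$, the path in (ii) can be chosen so that, almost surely, $\max_i|m_i^t-\theta^*|>\eta$ infinitely often.*

The error $\eta$ does not depend on the size $\overline\delta$ of the bias. In this sense the discontinuity in MY is shared by all sufficiently efficient rules. The paths used in the proof bias the two players in opposite directions.

*Remark 1.* The proposition also limits information design. Suppose that payoffs are linear in $y$, and that Bayesian players see only public reports which an agency produces from the past signals. For any disclosure policy, the players' posterior means form a learning rule. So no policy, including adaptive and randomized ones, can make learning robust while leaving efficiency above $\Gamma/(1+\Gamma)$.

### 3.2 Sharpness of the Bound

**Proposition 3.** *Suppose that Assumption 1 holds. For every $\nu>0$ there is a rule which, at every interior state $\theta^*$, is robust and has efficiency at least*

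$$\frac{\Gamma(\theta^*)}{1+\Gamma(\theta^*)}-2\nu.$$

*Hence the supremum of efficiency over robust rules is exactly $\Gamma/(1+\Gamma)$.*

The rule uses no knowledge of $\theta^*$, of $a$, or of the opponent's view. It is a prescription for the two players, and we do not claim that it is a myopic best response in each period.

### 3.3 Proof Sketch of Propositions 2 and 3

**Step 1: What Efficiency Allows.** Suppose that the conditional means of a player's past readings have average $\mu$ and standard deviation $\sigma$. Relative to her correctly specified model with state $v$, such data have log-likelihood ratio about $tI(\sigma^2+(\mu-v)^2)/2$. So a rule with efficiency $1/V$ must approximately satisfy $(m-v)^2\le V(\sigma^2+(\mu-v)^2)$ for every nearby $v$. Optimizing over $v$ gives

$$|m-\mu|\le\sqrt{V-1}\,\sigma.$$

**Step 2: Motion of the Disagreement.** Let $X$ be the gap between the estimates, recentered at its unstable steady state. Applying Step 1 to both players gives, up to small errors,

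$$|X^{t+1}-\Gamma\langle X\rangle_t|\le k\,\sigma_t(X),\qquad k=\Gamma\sqrt{V-1}.$$

We can regard the rule as a controller who chooses $X^{t+1}$ subject to this constraint. When a bias arrives after a long period of agreement, $\sigma_t(X)$ is zero, so the controller starts with no freedom.

**Step 3: A Quadratic Identity.** Let

$$\Phi_t(X)=\lambda\langle X\rangle_t^2-\sigma_t(X)^2.$$

Lemma 1 in Appendix A gives $(t+1)(\Phi_{t+1}-\Phi_t)\ge\lambda\Phi_t+(\Gamma-k^2)\sigma_t^2$. So if $k^2\le\Gamma$, that is, if $V\le1+1/\Gamma$, a positive $\Phi_t$ grows without bound.

**Step 4: Overshooting.** If $k^2>\Gamma$, the controller first makes the disagreement grow *as fast as possible*. This builds up dispersion until $\Phi_t<0$. She then has enough freedom to push the other way and bring $\langle X\rangle_t$ exactly to zero. This maneuver can be carried out with fixed weights on past readings, so the players need not know the sign or the size of their disagreement. The rule of Proposition 3 repeats it in cycles of geometrically increasing length.

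### 3.4 Constant Biases

Proposition 1 uses constant biases and restricts the rule, while Proposition 2 allows every rule and uses time-varying biases. The next result shows that time variation cannot be dropped from Proposition 2.

**Proposition 4.** *Suppose that Assumption 1 holds. There is a rule which has efficiency one at every interior state $\theta^*$ and has the following property. Under constant intercepts $(A_1,A_2)$, the estimates converge to limits within $O(\max_i|A_i-a|)$ of $\theta^*$, with probability tending to one as $(A_1,A_2)\to(a,a)$.*

A constant bias can be neutralized early, after which only vanishing corrections are needed. A bias which arrives late requires a correction comparable to its own size, and this is what costs efficiency.

## 4 Related Literature and Concluding Remarks

The model, the examples, and the instability mechanism are due to MY. They and the subsequent paper by Murooka and Yamamoto (2025) study Bayesian players. MY's non-convergence theorem builds on Pemantle (1990) and relies on the recursive form of the posterior. Frick, Iijima, and Ishii (2020) find another discontinuity in social learning, while Bohren and Hauser (2021) give conditions for robustness. Marcet and Sargent (1989) study which steady states least squares can learn. These papers take the updating procedure as given, whereas our bound holds over all procedures.

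The change of measure in Step 1 is the classical argument of Bahadur (1960). Exponential error rates are used to compare information structures and updating biases by Moscarini and Smith (2002) and Frick, Iijima, and Ishii (2024). The closest result in spirit is Fan and Glynn (2021), who use a change of measure to show that optimized bandit algorithms are fragile to slight misspecification. Che, Li, and Luo (2026) quantify a price of robustness for a single minimax-regret learner. In our problem the cost comes from feedback between two learners.

Proving instability with an indefinite quadratic form is Chetaev's method (see Khalil, 2002). The idea that periodic schemes can succeed where stationary ones fail appears in Khargonekar, Poolla, and Tannenbaum (1985), and in the negative step sizes of Shugart and Altschuler (2025). Our contribution is the exact statistical cost of such stabilization under higher-order misspecification.

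Two questions remain open. For efficiencies between $\Gamma/(1+\Gamma)$ and $\Gamma^2/(1+\Gamma^2)$, we show that errors of fixed size occur, but not that they must recur forever along a single bias path. We also do not know whether a disclosure policy for fully Bayesian players can approach the bound in Remark 1.

# Appendices

## A Deterministic Sequences

For a sequence $X$, write $\mu_t=\langle X\rangle_t$, $\sigma_t=\sigma_t(X)$, $\Phi_t=\lambda\mu_t^2-\sigma_t^2$, and $\Delta_t=X^{t+1}-\mu_t$.

**Lemma 1.** *(i) For every sequence $X$,*

$$(t+1)(\Phi_{t+1}-\Phi_t)=\lambda\Phi_t+\Gamma\sigma_t^2-(X^{t+1}-\Gamma\mu_t)^2+\frac{\Gamma\Delta_t^2}{t+1}.\tag{5}$$

*(ii) Let $V>1$ and $\gamma\ge0$. If $(u-v)^2\le V\|X-v\|_t^2+\gamma$ at $v=\mu_t-\frac{u-\mu_t}{V-1}$, then $(u-\mu_t)^2\le(V-1)\sigma_t^2+\gamma$.*

*Proof.* The mean and the variance satisfy

$$\mu_{t+1}=\mu_t+\frac{\Delta_t}{t+1},\qquad (t+1)\sigma_{t+1}^2=t\sigma_t^2+\frac{t}{t+1}\Delta_t^2.\tag{6}$$

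So the left-hand side of (5) is $2\lambda\mu_t\Delta_t-\Delta_t^2+\sigma_t^2+\Gamma\Delta_t^2/(t+1)$. Part (i) follows because

$$2\lambda\mu_t\Delta_t-\Delta_t^2=\lambda^2\mu_t^2-(X^{t+1}-\Gamma\mu_t)^2,\qquad \lambda^2\mu_t^2+\sigma_t^2=\lambda\Phi_t+\Gamma\sigma_t^2.$$

For (ii), use $\|X-v\|_t^2=\sigma_t^2+(\mu_t-v)^2$ and $(u-v)^2-V(\mu_t-v)^2=\frac{V}{V-1}(u-\mu_t)^2$. *Q.E.D.*

**Lemma 2.** *Fix $\nu\in(0,1]$ and a compact set $\mathcal G\subset(1,\infty)$. There are integers $T_0\ge 1$ and $L\ge16$ such that for every $G\in\mathcal G$ and $T\ge T_0$, there are weighted sums $W_tX=\sum_{s\le t}w_t^sX^s$, for $T\le t<LT$, with the following properties.*

*(a) $\sum_sw_t^s=1$ and $t\sum_s(w_t^s)^2\le1+1/G+\nu$.*

*(b) For each $t$, the weight $w_t^s$ is the same for all $s\le T$.*

*(c) Every sequence with $X^{t+1}=G\,W_tX$ for $T\le t<LT$ has $\langle X\rangle_{LT}=0$.*

*Proof.* In this proof $G$ takes the place of $\Gamma$, so $\lambda=G-1$. Let $k=\sqrt{G+\nu}$. All constants can be chosen uniformly in $G$. We construct a reference sequence with $X^s=1$ for $s\le T$, with $\mu_{LT}=0$, and with

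$$|X^{t+1}-G\mu_t|\le k\sigma_t\qquad(T\le t<LT).\tag{7}$$

Condition (7) gives $\|X\|_{t+1}^2\le\big(1+\frac{(G+k)^2}{t+1}\big)\|X\|_t^2$. Hence for fixed $\ell$, the sequence is bounded on $t\le\ell T$, uniformly in $T$. On such a range, whenever (7) holds with equality, (5) becomes

$$(t+1)(\Phi_{t+1}-\Phi_t)=\lambda\Phi_t-\nu\sigma_t^2+O(1/T).\tag{8}$$

*Phase 1.* For $T\le t<L_1T$, set $X^{t+1}=G\mu_t+k\sigma_t$. Let $\Pi_t=\prod_{s=T}^{t-1}(1+\frac{\lambda}{s+1})$. Then $\mu_t\ge\Pi_t\ge1$ and $\Delta_t\ge\lambda\Pi_t$. For $t\ge2T$ and $\lfloor t/2\rfloor\le s<t$, we have $\Pi_s\ge4^{-\lambda}\Pi_{t+1}$. So (6) gives

$$\sigma_t^2\ge\frac{\lambda^2}{2t}\sum_{s=\lfloor t/2\rfloor}^{t-1}\Pi_s^2\ge\kappa\,\Pi_{t+1},\qquad\kappa=\frac{\lambda^2}{4\cdot16^{\lambda}}.$$

Divide (8) by $(t+1)\Pi_{t+1}$ and sum. Since $\Phi_T=\lambda$,

$$\Phi_{L_1T}/\Pi_{L_1T}\le\lambda-\nu\kappa\log(L_1/3)+O(1/T).$$

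Fix $L_1$ so that $\Phi_{L_1T}\le-1$ for all large $T$.

*Phase 2.* From $t=L_1T$, while $\mu_t>0$, set $X^{t+1}=\max\{G\mu_t-k\sigma_t,\,-t\mu_t\}$. This satisfies (7), and choosing the second entry makes $\mu_{t+1}=0$. As long as the first entry is chosen, (8) keeps $\Phi_t\le-1$ on any fixed range $t\le LT$, provided that $T$ is large. Then $\sigma_t^2\ge\lambda\mu_t^2+1$, and so

$$\Delta_t=\lambda\mu_t-k\sigma_t\le(\sqrt\lambda-k)\sigma_t\le-(\sqrt G-\sqrt\lambda).$$

Thus $\mu_t$ falls by at least $(\sqrt G-\sqrt\lambda)/(t+1)$ each period, from a value bounded in terms of $L_1$. Fix $L\ge16$ so that it must reach zero by $LT$, and then fix $T_0$. Once $\mu_t=0$, set all later terms to zero.

*Weights.* Using the reference sequence, define

$$w_t^s=\frac1t+\frac{(X^{t+1}/G-\mu_t)(X^s-\mu_t)}{t\sigma_t^2},$$

omitting the second term if $\sigma_t=0$. The weights sum to one and satisfy (b). By (7), $t\sum_s(w_t^s)^2\le1+k^2/G^2$, which gives (a). The reference sequence satisfies $X^{t+1}=GW_tX$. By (b), any other solution $Y$ of this recursion has $Y^t=\langle Y\rangle_TX^t$ for $t>T$. Hence $\langle Y\rangle_{LT}=\langle Y\rangle_T\,\mu_{LT}=0$. *Q.E.D.*

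We call the dates $T_j\le t<T_{j+1}$, where $T_j=T_0L^j$, *cycle $j$*.

## B Proofs

We repeatedly use the following consequence of the exponential martingale. If each $g^s$ is bounded and is determined by $\omega$ and the signals before period $s$, then

$$\Pr\Big(\Big|\sum_{s\le t}g^s\varepsilon^s\Big|\ge\xi,\ \sum_{s\le t}(g^s)^2\le v\Big)\le2e^{-\xi^2/(2v)}.\tag{9}$$

Let $u_i^t=m_i^t-\theta^*$, $d^t=u_2^t-u_1^t$, and $R_i^t=R(x(m_i^t))$. By (1) and (2),

$$z_i^t=\theta^*+\zeta_i^t+\varepsilon^t/R_i^t,$$

where $\zeta_i^t=\zeta_i(u^t,A_i^t)$ and, with $m_j=\theta^*+u_j$,

$$\zeta_i(u,A_i)=\frac{a-A_i+q(x_1(m_1),x_2(m_2),\theta^*)-q(x(m_i),\theta^*)}{R(x(m_i))}.$$

### B.1 Proof of Proposition 1

Let $\delta=A_1-A_2$ and $X^t=\Gamma(d^t+\delta/\lambda)$. In the linear game, $z_2^t-z_1^t=\delta+\Gamma d^t=X^t-\delta/\lambda$. By the first part of (4), for every constant $v$,

$$X^{t+1}/\Gamma-v=\varphi_t(z_1+X-v)-\varphi_t(z_1).$$

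For (i), we may take $V=1+1/\Gamma$. The second part of (4) and Lemma 1(ii) give $(X^{t+1}-\Gamma\mu_t)^2\le\Gamma\sigma_t^2$. So by (5),

$$\lambda\mu_t^2\ge\Phi_t\ge\Phi_1\prod_{s=2}^t(1+\lambda/s).$$

Since $d^1=0$, we have $\Phi_1=\Gamma^2\delta^2/\lambda>0$. The product is of order $t^\lambda$, which proves (i).

For (ii), use equal weights before $T_0$. In cycle $j$, use the weights of Lemma 2 with $G=\Gamma$, $T=T_j$, and $\nu\le V-1-1/\Gamma$. Then $X^{t+1}=\Gamma W_tX$, so (c) and (b) give $X^t=0$ for all $t>T_1$. For these periods,

$$\zeta_1^t=a-A_1+c_2\delta/\lambda,\qquad \zeta_2^t=a-A_2-c_1\delta/\lambda.$$

By (a), $W_t\zeta_i$ converges to this constant. By (9), $W_t\varepsilon\to0$ almost surely. *Q.E.D.*

### B.2 Proof of Proposition 2

**Lemma 3.** *Suppose that (3) holds for $\rho$ and $r$, and let $\gamma>0$. With probability tending to one as $T\to\infty$, uniformly over bias paths of size at most $r$,*

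$$\rho I\min\{r,|u_i^{t+1}-v|\}^2\le\big\langle I(m_i)(\zeta_i-v)^2\big\rangle_t+\gamma$$

*for both $i$, all $t\ge T$, and all $|v|\le r$.*

*Proof.* Fix $i$, $v$, and $\xi\in(0,r]$. Let $P$ be the true distribution of $(\omega,y^1,\dots,y^t)$, and let $P'=P_{\theta^*+v,A_i}$. Player $i$'s estimate is the same function of these variables under both distributions. The conditional means of $y^s$ differ by $g^s=R_i^s(\zeta_i^s-v)$, which is uniformly bounded. Hence

$$\log\frac{dP}{dP'}=t\langle g\varepsilon\rangle_t+\frac t2\langle g^2\rangle_t.$$

Let $B_t$ be the event that $|u_i^{t+1}-v|\ge\xi$ and $\langle g^2\rangle_t\le\rho I\xi^2-\gamma/2$. Then

$$P(B_t)\le P\big(\langle g\varepsilon\rangle_t>\gamma/16\big)+e^{t(\rho I\xi^2/2-3\gamma/16)}P'\big(|u_i^{t+1}-v|\ge\xi\big).$$

The first term is exponentially small by (9). The second is at most $e^{-\gamma t/8}$ for large $t$ by (3). Both bounds are uniform over bias paths.

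Take a union bound over $i$, over $t\ge T$, and over a fine finite grid of pairs $(v,\xi)$. Both sides of the claimed inequality are uniformly Lipschitz in $v$, and $\rho I\xi^2$ is Lipschitz in $\xi$. So the remaining slack $\gamma/2$ covers the points off the grid. *Q.E.D.*

Fix $V\in(1,1+1/\Gamma)$ such that $1/V$ is less than the efficiency, and let $k=\Gamma\sqrt{V-1}$. Then $k^2<\Gamma$. Under the hypothesis of part (iii), take $V<1+1/\Gamma^2$, so that $k<1$.

We use bias paths described by one nonnegative sequence $\beta$:

$$A_1^t=a+R(x(\theta^*))c_2\beta^t,\qquad A_2^t=a-R(x(\theta^*))c_1\beta^t.$$

Let $D=d+\beta$. Given $\eta>0$, call period $t$ *calm* if $\max_i|u_i^t|\le\eta$. By the mean value theorem, for any $\alpha'>0$ and all small enough $\eta$, every calm period satisfies

$$|\zeta_1^t+c_2D^t|,\ \ |\zeta_2^t-c_1D^t|\ \le\ \alpha'(|d^t|+\beta^t).\tag{10}$$

**Lemma 4.** *For every $\alpha>0$ there is $\eta>0$ with the following property. For every $n$ and $\gamma>0$ there is $T^*$ such that, for every $\beta$ with values in $[0,\eta]$, with probability at least $1-\gamma$,*

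$$|d^{t+1}-\Gamma\langle D\rangle_t|\le k\sigma_t(D)+\alpha(\|d\|_t+\|\beta\|_t)+\gamma\tag{11}$$

*for all $t\ge T^*$ such that periods $n,\dots,t+1$ are calm.*

*Proof.* Choose $\rho>1/V$ and $r$ for which (3) holds. Take $\eta$ small enough that the bias paths have size at most $r$ and that $I(m_i^s)\le\rho VI$ in calm periods. The periods before $n$ contribute $O(n/t)$ to the average in Lemma 3. So for any $\gamma'>0$, with probability at least $1-\gamma$, all large $t$ as in the statement satisfy

$$\min\{r,|u_i^{t+1}-v|\}^2\le V\|\zeta_i-v\|_t^2+\gamma'\qquad(|v|\le r).$$

We have $|u_i^{t+1}|\le\eta$ and $|\langle\zeta_i\rangle_t|=O(\eta+n/t)$. So for small $\eta$ and large $t$, the point $v$ in Lemma 1(ii) satisfies $|v|\le r$ and $|u_i^{t+1}-v|\le r$. That lemma gives

$$|u_i^{t+1}-\langle\zeta_i\rangle_t|\le\sqrt{V-1}\,\sigma_t(\zeta_i)+\sqrt{\gamma'}.$$

By (10), both $\|\zeta_1+c_2D\|_t$ and $\|\zeta_2-c_1D\|_t$ are at most $\alpha'(\|d\|_t+\|\beta\|_t)+O(\sqrt{n/t})$. The maps $\langle\cdot\rangle_t$ and $\sigma_t$ are 1-Lipschitz in $\|\cdot\|_t$. Add the inequalities for the two players, use $c_1,c_2\ge0$, and take $\alpha'$ and $\gamma'$ small. *Q.E.D.*

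Let $\mathcal B$ be the set of sequences $\beta$ with values in $[0,\eta]$ and finitely many nonzero terms.

**Lemma 5.** *Let $\alpha$ be small enough in terms of $\Gamma$ and $k$, and take $\eta$ from Lemma 4. For every $\delta\in(0,\eta]$ there is an integer $L$ such that the following holds for every $\beta\in\mathcal B$ and $n$. Let $\beta_{[T]}$ equal $\delta$ on $(T,LT]$ and equal $\beta$ elsewhere. Let $E_T$ be the event that periods $n,\dots,T$ are calm and $\|d\|_T\le\delta/(10\Gamma)$. Then, under $\beta_{[T]}$,*

$$\Pr\big(E_T\text{ holds and all periods in }(T,LT]\text{ are calm}\big)\to0\quad\text{as }T\to\infty.$$

*Proof.* By Lemma 4, it suffices to show that for large $T$ this event is incompatible with (11) holding for $T\le t<LT$ with some $\gamma\le\alpha\delta$. Suppose that both hold, and let $X=D+\delta/\lambda$.

For large $T$ we have $\|\beta_{[T]}\|_T\le\delta/(10\Gamma)$, so $\|D\|_T\le\delta/(5\Gamma)$. Therefore

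$$\Phi_T\ge\lambda\Big(\frac\delta\lambda-\frac{\delta}{5\Gamma}\Big)^2-\Big(\frac{\delta}{5\Gamma}\Big)^2\ge\frac{\delta^2}{2\lambda}.$$

For $T\le t<LT$, we have

$$X^{t+1}-\Gamma\mu_t=d^{t+1}-\Gamma\langle D\rangle_t,\qquad\|\beta_{[T]}\|_t\le\delta,\qquad\|d\|_t\le\|X\|_t+\delta+\delta/\lambda.$$

If $\Phi_t\ge\delta^2/(2\lambda)$, then $\delta\le\sqrt2\lambda\|X\|_t$. So (11) gives $|X^{t+1}-\Gamma\mu_t|\le k\sigma_t+C\alpha\|X\|_t$, where $C$ depends only on $\Gamma$. By (5),

$$(t+1)(\Phi_{t+1}-\Phi_t)\ge\lambda\Phi_t+(\Gamma-k^2)\sigma_t^2-(2kC\alpha+C^2\alpha^2)\|X\|_t^2\ge\frac\lambda2\Phi_t.$$

The last inequality holds for small $\alpha$, because $\|X\|_t^2=(\Phi_t+\Gamma\sigma_t^2)/\lambda$ and $k^2<\Gamma$.

By induction, $\Phi_t\ge\delta^2/(2\lambda)$ throughout, and $\Phi_{LT}\ge\frac{\delta^2}4\log(L/2)$. But $\Phi_{LT}\le\lambda(\overline\theta-\underline\theta+\eta+\eta/\lambda)^2$. This is a contradiction when $L$ is large. *Q.E.D.*

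Fix $\delta_0\in(0,\eta]$ so that sequences bounded by $\delta_0$ give bias paths of size at most $\overline\delta$. From now on, restrict $\mathcal B$ to such sequences. Let $\pi(\beta)$ be the probability under $\beta$ that both estimates converge to $\theta^*$.

On the event of convergence, all late periods are calm and $\|d\|_T\to0$. Also, $E_T$ has the same probability under $\beta$ and $\beta_{[T]}$. Applying Lemma 5 and then letting $n\to\infty$, we obtain

$$\liminf_{T\to\infty}\Pr\nolimits_{\beta_{[T]}}\big(\text{some period in }(T,LT]\text{ is not calm}\big)\ge\pi(\beta).\tag{12}$$

**Part (i).** When $\beta=0$, the players have the same estimate. By (3) and the Borel-Cantelli lemma, $\pi(0)=1$. Now apply (12) with $\delta=\delta_0$.

**Part (ii).** If some $\beta\in\mathcal B$ has $\pi(\beta)\le1/2$, we are done. Otherwise, start from $\beta=0$ and add windows one after another, with height $\delta_0/j$ in the $j$th window. By (12), we can place the $j$th window after all earlier ones so that it contains a non-calm period with probability at least $1/2$. Later windows do not change this probability. The resulting path tends to zero. By the reverse Fatou lemma, infinitely many periods are not calm with probability at least $1/2$.

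**Part (iii).** Fix $\beta\in\mathcal B$ and $n$, and let $H$ be the event that all periods from $n$ on are calm. We claim that $\|d\|_t\to0$ almost surely on $H$.

Since $\gamma$ is arbitrary in Lemma 4 and $\|\beta\|_t\to0$, almost surely on $H$,

$$|d^{t+1}-\Gamma\langle d\rangle_t|\le k\sigma_t(d)+\alpha\|d\|_t+o(1).$$

Apply (5) to $X=d$, and recall that $\lambda\Phi_t+\Gamma\sigma_t^2=\lambda^2\mu_t^2+\sigma_t^2$. Since $k<1$, if $\alpha$ was chosen small enough, there is $\kappa>0$ with

$$(t+1)(\Phi_{t+1}-\Phi_t)\ge\kappa\|d\|_t^2-o(1)\ge\frac\kappa\Gamma|\Phi_t|-o(1).$$

The sequence $\Phi_t$ is bounded, and its increments tend to zero. Fix $\gamma>0$. If $\Phi_t\ge\gamma$ at a late date, it would grow without bound. If $\Phi_t\le-\gamma$ at a late date, it rises above $-\gamma$, and after that it cannot fall below $-2\gamma$. Hence $\Phi_t\to0$. Summing the first inequality over dates $t,\dots,2t-1$ gives $\Phi_{2t}-\Phi_t\ge\kappa\|d\|_t^2/4-o(1)$, which proves the claim.

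By the claim, the probability that periods $n,\dots,T$ are calm while $E_T$ fails tends to zero. Together with Lemma 5, this shows that under $\beta_{[T]}$ the probability that all periods $n,\dots,LT$ are calm tends to zero. Add windows as in part (ii). At stage $j$, let $n$ be the first period after the previous window, and make this probability at most $2^{-j}$. The Borel-Cantelli lemma completes the proof. *Q.E.D.*

### B.3 Proof of Proposition 3

**Step 1: The Rule.** We may assume $\nu\le1$. Apply Lemma 2 with $\mathcal G=\Gamma(\Theta)$. Let $h>0$ be small, and let $\omega$ be uniform on $[0,1]$. The grid $h(\omega+\mathbf Z)$ divides $\Theta$ into at most $n_0=n_0(h)$ cells. The *label* of a cell is the value of $\Gamma(\cdot)$ at its left endpoint.

Fix $m^1$ arbitrarily, and let $m^{t+1}$ be the projection of $W_tz$ onto $\Theta$. Before $T_0$ the weights are equal. In cycle $j$ they are those of Lemma 2 with $T=T_j$, where $G$ is the label of the cell containing the player's own estimate $m^{T_j+1}$. This is well defined, because by (b) every label gives equal weights at $t=T_j$.

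**Step 2: Efficiency.** Under $P_{\theta,A}$, we have $z^s=\theta+\varepsilon^s/R^s$. Condition on $\omega$, and apply (9) separately to the weights of each label. Since $t\sum_s(w_t^s)^2\le3$,

$$P_{\theta,A}(|m^{t+1}-\theta|\ge\xi)\le2n_0\exp(-t\xi^2I_{\min}/6),\qquad I_{\min}=\min_\Theta I(\cdot).$$

Fix a small $\gamma<\min\{h,1/L\}$, and let $|\theta-\theta^*|\le\gamma$. By this bound, there is $\kappa=\kappa(\gamma)>0$ such that for large $t$, outside an event of probability $e^{-\kappa t}$, we have $|m^s-\theta|<\gamma$ for all $s\in[\gamma t,t+1]$.

When this holds, the label used at date $t$ is $\Gamma(\theta')$ for some $\theta'$ within $3h$ of $\theta^*$. For $h$ small, uniformly in $\theta^*$, (a) then gives

$$t\sum_s(w_t^s)^2\le V_0,\qquad V_0=1+1/\Gamma+2\nu.$$

By (b), the periods $s<\gamma t$ carry at most a fraction $\gamma L$ of this sum. Hence

$$\sum_s\frac{(w_t^s)^2}{I(m^s)}\le\frac{V_\gamma}{tI},$$

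for a constant $V_\gamma\ge1$ which tends to $V_0$ as $\gamma\to0$. Applying (9) again,

$$P_{\theta,A}(|m^{t+1}-\theta|\ge\xi)\le e^{-\kappa t}+2n_0e^{-tI\xi^2/(2V_\gamma)}.$$

So (3) holds with $\rho=1/V_\gamma$ for any $r\le\gamma$ with $Ir^2/2\le\kappa$. The efficiency is therefore at least $1/V_0\ge\Gamma/(1+\Gamma)-2\nu$.

**Step 3: One Cycle.** On $\mathbf R^2$, use the coordinates $v_2-v_1$ and $(c_1v_1+c_2v_2)/\Gamma$. Let $|v|$ be the larger of their absolute values. This norm is within a factor of two of $|v|_\infty$. The map

$$M_Gv=\frac G\Gamma(v_2-v_1)(-c_2,c_1)$$

multiplies the first coordinate by $G$ and the second by zero. The Jacobian of $\zeta=(\zeta_1,\zeta_2)$ in $u$, at $u=0$ and zero bias, is $M_\Gamma$.

Suppose that $v^{t+1}=M_GW_tv+e^{t+1}$ for $T\le t<\tau$, where $\tau\le LT$ and $|e^{t+1}|\le\bar e$. There is $B\ge1$, depending only on $L$ and $\mathcal G$, such that

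$$|W_tv|,\ |\langle v\rangle_t|\le B(|\langle v\rangle_T|+\bar e)\qquad(T\le t\le\tau,\ t<LT),\tag{13}$$

$$|\langle v\rangle_{LT}|\le|\langle v\rangle_T|/L+B\bar e\qquad(\text{if }\tau=LT).\tag{14}$$

To see (13), use (b) to replace the first $T$ terms by their mean. Each coordinate $f$ then satisfies

$$|W_tf|\le\sqrt3\|f\|_t,\qquad\|f\|_{t+1}^2\le\|f\|_t^2+\frac{6G^2\|f\|_t^2+2\bar e^2}{t+1}.$$

Iterating bounds $\|f\|_t$ for all $t\le\tau$. For (14), split $v$ by linearity into a part with zero initial history and a part with $e=0$. The first is covered by the same bound. In the second, the mean of the first coordinate becomes zero by (c), and the mean of the second coordinate is divided by $L$.

Let $\alpha=1/(8B^2)$. Since $B$ does not depend on $h$ or $\theta^*$, we can take $h$ small enough that each label is within $\alpha/2$ of $\Gamma(\cdot)$ on its cell.

**Step 4: Iteration.** Take $\eta>0$ small enough that $[\theta^*-\eta,\theta^*+\eta]\subset\Theta$, and that the Jacobian of $\zeta$ is within $\alpha/2$ of $M_\Gamma$ whenever $|u|_\infty\le\eta$ and the bias is at most $\eta$. With probability at least $1-2\eta/h$, this interval lies in a single cell. Condition on such an $\omega$. Let $G$ be the label of the cell, and let $W_t$ denote the weights for $G$.

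Let $N_i^t=W_t(\varepsilon/R_i)$ and $\overline N_i^t=\langle\varepsilon/R_i\rangle_t$. By (9), with probability tending to one as $J\to\infty$, uniformly over bias paths,

$$|N^t|,\ |\overline N^t|\le t^{-1/4}\le2^{-j}\quad\text{for all }t\text{ in all cycles }j\ge J.\tag{15}$$

We work on this event.

Fix a point $p\in\mathbf R^2$ with $|p|_\infty\le\eta/2$. (Here we need only $p=0$, but Proposition 4 uses another choice.) Define

$$v^t=\zeta^t-p,\qquad F_j=|\langle v\rangle_{T_j}|,\qquad b_j=2^{-j}+\sup_{t>T_j}|\zeta(p,A^t)-p|.$$

Call date $t$ *regular* if $u^{t+1}=p+W_tv+N^t$ and $|u^{t+1}|_\infty\le\eta$. At a regular date in cycle $j$,

$$v^{t+1}=M_GW_tv+e^{t+1},\qquad|e^{t+1}|\le\alpha|W_tv|+(G+1)b_j.$$

Suppose that all dates from $T_J$ to $t-1$ are regular. By (13), the largest error so far in cycle $j$ satisfies $\bar e\le\alpha B(F_j+\bar e)+(G+1)b_j$. Thus $\bar e\le2\alpha BF_j+2(G+1)b_j$. By (13) and (14), there is $K_1$, depending only on $L$ and $\mathcal G$, such that

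$$F_{j+1}\le F_j/2+K_1b_j\quad\text{for each completed cycle }j\ge J,\tag{16}$$

$$|W_tv|,\ |\langle v\rangle_t|\le K_1(F_j+b_j)\quad\text{for the cycle }j\text{ containing }t.\tag{17}$$

Since $b_j$ is nonincreasing, $F_j\le F_J+2K_1b_J$. So if $F_J+b_J$ is small enough in terms of $\eta$, then $|p+W_tv+N^t|_\infty\le\eta$. At the start of a cycle, this implies that both players select the label $G$. At any date, it implies that the projection does not bind. Hence $t$ is regular, and by induction all dates from $T_J$ on are regular.

**Step 5: Initial Periods.** Set $p=0$, and fix a large $J$. With no bias, the two estimates coincide and $\zeta^t=0$ for all $t$. Given $\omega$, each $\langle z\rangle_{T_j}$ has an atomless distribution, so almost surely it is not a grid point. On this event, play up to $T_J$ is continuous at zero bias in the finitely many intercepts involved. Thus $F_J\to0$ in probability as the size of the bias path tends to zero, uniformly over paths. Also $b_J\to2^{-J}$.

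Choose $\eta$, then $J$, and then the size of the bias path. Step 4 then applies with probability as close to one as we wish. On that event, (15)-(17) give

$$\limsup_t|u^t|\le K_1(2K_1+1)\limsup_t|\zeta(0,A^t)|.$$

Since $\zeta_i(0,A_i^t)=(a-A_i^t)/R(x(\theta^*))$, the rule is robust. *Q.E.D.*

### B.4 Proof of Proposition 4

Take the rule of Appendix B.3 with $\nu=1$, and modify it as follows. In cycle $j$, truncate the correction $W_tz-\langle z\rangle_t$ to the interval $[-\frac1{j+1},\frac1{j+1}]$, add it to $\langle z\rangle_t$, and project onto $\Theta$.

The estimate is now within a deterministic $o(1)$ of the projected sample mean. So Step 2 of B.3 applies with equal weights and $V_0=1$, and the efficiency is at least one. It is exactly one by B.5.

Now let the intercepts be constant. The eigenvalues of $M_\Gamma$ are $0$ and $\Gamma\neq1$. By the implicit function theorem, $\zeta(p,A)=p$ has a solution $p=O(\max_i|A_i-a|)$. Use this $p$ in Step 4, so that $b_j=2^{-j}$. As in Step 5, $F_J\le2^{-J}$ with probability tending to one as the bias vanishes.

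Within the induction of Step 4, (16) then gives $F_j\le(1+2K_1j)2^{-j}$. By (15) and (17), the untruncated correction in cycle $j$ is $O(j2^{-j})$, with a constant independent of $J$. For $J$ large, this is less than $1/(j+1)$ for all $j\ge J$. So the truncation does not bind, and the induction goes through. Finally, (15) and (17) give $u^t\to p$. *Q.E.D.*

### B.5 Efficiency of Bayes' Rule

Suppose that a rule satisfies (3) with $\rho>0$, and apply Lemma 3 with no bias and $v=r$. Since $\zeta=0$ and $m^t\to\theta^*$ almost surely, we obtain $\rho Ir^2\le Ir^2+\gamma$ for every $\gamma>0$. So no rule has efficiency above one.

With a uniform prior, the posterior under $P_{\theta,A}$ is a normal distribution truncated to $\Theta$. Its location is $\theta+\sum_sR^s\varepsilon^s/\sum_s(R^s)^2$, and its precision is $\sum_s(R^s)^2\ge tI_{\min}$. The posterior mean is therefore within $O(t^{-1/2})$ of the projection of this location onto $\Theta$, uniformly over histories (MY, Lemma 3). The exponential martingale gives

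$$\Pr\Big(\Big|\sum_{s\le t}R^s\varepsilon^s\Big|\ge\xi\sum_{s\le t}(R^s)^2,\ \sum_{s\le t}(R^s)^2\ge v\Big)\le2e^{-\xi^2v/2}.$$

Use this in place of (9) in Step 2 of B.3, first with $v=tI_{\min}$ and then with $v=(1-\gamma)t\min_{|\theta'-\theta^*|\le2\gamma}I(\theta')$. Letting $\gamma\to0$ shows that the efficiency is one. *Q.E.D.*
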